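# A Short Proof of the Convergence of Laplacian Eigenmaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belkin and Niyogi proved that the eigenvalues and eigenfunctions of the Gaussian point cloud Laplacian, built from uniform samples of a compact submanifold $\mathcal M\subset\mathbb R^N$, converge to those of the Laplace-Beltrami operator. We give a short, self-contained proof. Differentiating the eigenvalue equation once and applying the Cauchy-Schwarz inequality shows that the Dirichlet energy of an empirical eigenfunction is asymptotically at most its eigenvalue. Together with the easy half of the min-max argument, this gives the theorem. The proof uses no heat kernel, curvature estimate, transport map or perturbation theory. It yields almost sure convergence for an explicit bandwidth and allows multiple eigenvalues.

## 1 Introduction

Spectral methods of manifold learning represent a point cloud by the first few eigenvectors of a graph Laplacian. Their justification is that these eigenvectors approximate the eigenfunctions of the Laplace-Beltrami operator of the manifold from which the points were drawn. The first theorem of this kind is due to Belkin and Niyogi [4].

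One half of the theorem is easy. Eigenfunctions of the manifold can be restricted to the sample and used as test vectors, which bounds the graph eigenvalues from above. The difficulty is to exclude further eigenvectors of low energy that correspond to nothing on the manifold.

In this paper we observe that the eigenvalue equation excludes them directly. An eigenfunction of the point cloud Laplacian is defined on the whole manifold, so its equation can be differentiated. The derivative of a Gaussian is the same Gaussian times a linear function. As a result, the gradient of the eigenfunction is controlled by its graph energy density, with the sharp constant.

### 1.1 Prior and Related Work

Most existing proofs follow one of two routes.

The first goes through the heat kernel of the manifold. In [4], the population operator is shown to be a small relatively bounded perturbation of a difference quotient of the heat semigroup. Sampling is then handled by the spectral approximation results of [14]. This approach is refined in [8, 2]. Cheng and Wu [6] interpolate eigenvectors with the heat kernel, and Wahl [19] uses it as a reproducing kernel. These arguments rest on short-time estimates for the heat kernel, even if no rate is wanted.

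The second route is variational. Burago, Ivanov and Kurylev [5] assign a cell of the right volume to each point, extend vectors to step functions and smooth them. They compare the discrete and continuous energies through an intermediate nonlocal energy. For random samples, the cells come from $\infty$-optimal transport [9], which also underlies the $\Gamma$-convergence argument of [11].

Other approaches use norm convergence of solution operators [18], or a min-max argument with reproducing kernel methods [16], in both cases for differently normalized operators. Sharp error bounds are the subject of [10, 7]. We do not attempt to recover the rates in any of these papers.

Several of our ingredients are borrowed. The closest antecedent is the smoothing estimate of [5, Section 5], which bounds the gradient of a kernel average by a nonlocal energy. A version for averages against the empirical measure, up to a constant factor, is in [10, Section 3.6]. Extending an eigenvector by its own equation is Nyström's device, used in [14, 18]. The form $\Gamma$ below is the *carré du champ* [3], whose point cloud version is studied in [1, 13]. The upper bound in Section 5 is the standard one described in the introduction of [5]. The final compactness and induction argument is also standard; compare [11].

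What appears to be new is the use of identity (5) below, which gives the sharp energy bound for the empirical eigenfunction itself. No auxiliary operator or interpolant then has to be compared with the original one. The only geometric computation left is a first-order change of variables in one chart.

## 2 Main Result

Let $\mathcal M$ be a smooth compact submanifold of $\mathbb R^N$, without boundary and of dimension $k\ge1$. Put $\rho=1/\mathrm{vol}(\mathcal M)$, and let $\mu=\rho\,\mathrm{vol}$ be the uniform probability measure. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$.

Let $\Delta_{\mathcal M}=-\operatorname{div}\nabla$. We use the classical fact [17] that $L^2(\mu)$ has an orthonormal basis $e_1,e_2,\dots$ of smooth eigenfunctions of $\rho\Delta_{\mathcal M}$, with eigenvalues $0\le\lambda_1\le\lambda_2\le\dots\to\infty$. For smooth $f$, integration by parts and Parseval's identity give

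$$\mathcal E(f):=\rho\int|\nabla f|^2\,d\mu=\sum_j\lambda_j\langle f,e_j\rangle^2. \tag{1}$$

Let $x_1,x_2,\dots$ be independent samples from $\mu$, and let $\mu_n=\frac1n\sum_{j\le n}\delta_{x_j}$. The *point cloud Laplacian* is the operator on $C(\mathcal M)$ given by

$$\hat{\mathbf L}_{t,n}f(x)=\frac1t\int G_t(x,y)\big(f(x)-f(y)\big)\,d\mu_n(y),\qquad G_t(x,y)=(4\pi t)^{-k/2}e^{-\frac{|x-y|^2}{4t}}.$$

Its eigenvalues are counted from the bottom, with multiplicity.

**Theorem 2.1** *Let $t_n\to0$ with $\log(1/t_n)=o(\log n)$, for instance $t_n=1/\log(n+1)$. With probability one, the following holds for every $i$. For all large $n$, the operator $\hat{\mathbf L}_{t_n,n}$ has an $i$th eigenvalue $\lambda_{n,i}$, with a smooth eigenfunction $e_{n,i}$ of norm one, and*

$$\lim_{n\to\infty}\lambda_{n,i}=\lambda_i.$$

*If $\lambda_i$ is simple and signs are chosen as in Note 1, then*

$$\lim_{n\to\infty}\|e_{n,i}-e_i\|=0.$$

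*In general, the orthogonal projection onto $\operatorname{span}\{e_{n,j}:\lambda_j=\lambda_i\}$ converges in operator norm to the orthogonal projection onto the eigenspace of $\lambda_i$.*

**Note 1:** As in [4], signs are fixed by taking a function $f$ with $\langle e_i,f\rangle>0$ and requiring $\langle e_{n,i},f\rangle\ge0$.

**Note 2:** The main theorem of [4] asserts these limits in probability for some sequence $t_n\to0$. It is therefore contained in Theorem 2.1.

## 3 Structure of the proof

The proof has two parts. Both hold on a single event of probability one, given by Proposition 4.1, and are otherwise deterministic. Write $\langle f,g\rangle_n=\int fg\,d\mu_n$.

**Part 1.** The main step shows that an empirical eigenfunction has, in the limit, no more energy on the manifold than on the graph.

**Theorem 3.1** *Suppose that $\hat{\mathbf L}_{t_n,n}u_n=\kappa_nu_n$, where $\langle u_n,u_n\rangle_n=1$ and $\kappa_n$ is bounded. Then $u_n$ is smooth for large $n$, and*

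$$\mathcal E(u_n)\le\kappa_n+o(1).$$

*If $v_n$ is also such a sequence, with its own eigenvalues, then $\langle u_n,v_n\rangle=\langle u_n,v_n\rangle_n+o(1)$.*

**Part 2.** The easy step supplies the eigenfunctions and bounds their eigenvalues from above.

**Theorem 3.2** *Fix $m$. For large $n$, the first $m$ eigenvalues of $\hat{\mathbf L}_{t_n,n}$ exist, are nonnegative, and have eigenfunctions $u_{n,1},\dots,u_{n,m}$ that are orthonormal for $\langle\cdot,\cdot\rangle_n$. Moreover, $\limsup_n\lambda_{n,i}\le\lambda_i$ for $i\le m$.*

The two parts form the chain

$$\mathcal E(u_{n,i})\ \overset{\text{Part 1}}{\le}\ \lambda_{n,i}+o(1)\ \overset{\text{Part 2}}{\le}\ \lambda_i+o(1).$$

An orthonormal family whose $i$th member has energy at most $\lambda_i$ must consist of eigenfunctions. Section 6 applies this fact to the limits of the $u_{n,i}$.

**Notation:**

1. We abbreviate $t=t_n$ and $\mathbf L=\hat{\mathbf L}_{t_n,n}$, and often omit the index $n$. Limits are taken as $n\to\infty$, and constants $C$ do not depend on $n$.
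2. We put $\|f\|_{C^1}=\|f\|_\infty+\|\nabla f\|_\infty$. A sequence of functions is *tame* if its $C^1$ norms are $O(t^{-p})$ for some fixed $p$. Tameness is preserved by sums, products and division by $t$. It is also preserved by taking the reciprocal of a sequence bounded away from zero.

## 4 Energy of Empirical Eigenfunctions

### 4.1 Main Objects and Outline of the Proof

Define the kernel operator, the degree function and the carré du champ by

$$\mathbf Kf(x)=\int G_t(x,y)f(y)\,d\mu_n(y),\qquad D=\mathbf K1,$$

$$\Gamma(f,g)(x)=\frac1{2t}\int G_t(x,y)\big(f(y)-f(x)\big)\big(g(y)-g(x)\big)\,d\mu_n(y).$$

The symmetry of $G_t$ gives

$$\langle\mathbf Lf,g\rangle_n=\int\Gamma(f,g)\,d\mu_n. \tag{2}$$

Also $t\mathbf Lf=Df-\mathbf Kf$. Hence, whenever $t\kappa<\min D$,

$$\mathbf Lu=\kappa u\quad\Longleftrightarrow\quad u=\frac{\mathbf Ku}{D-t\kappa}, \tag{3}$$

and any such $u$ is smooth.

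We need one fact about the sample and one about the kernel.

**Proposition 4.1** *Almost surely, for all large $n$ and all $F\in C^1(\mathcal M)$,*

$$\Big|\int F\,d\mu_n-\int F\,d\mu\Big|\le Cn^{-\frac1{3k+3}}\|F\|_{C^1}.$$

*By the choice of $t_n$, the left side therefore tends to zero along every tame sequence, even one that depends on the sample.*

**Proposition 4.2** *On the same event, for all fixed smooth $f$ and $g$,*

$$D\to\rho\qquad\text{and}\qquad\Gamma(f,g)\to\rho\,\nabla f\cdot\nabla g\qquad\text{uniformly on }\mathcal M.$$

We first derive Theorem 3.1 and then prove the two propositions.

### 4.2 Proof of Theorem 3.1

By Proposition 4.2, $D-t\kappa\to\rho$ uniformly. So (3) applies for large $n$, and $u$ is smooth.

*Step 1: the gradient bound.* The eigenvalue equation reads

$$\int G_t(x,y)\big(u(x)-u(y)\big)\,d\mu_n(y)=t\kappa\,u(x),\qquad x\in\mathcal M. \tag{4}$$

Fix $x$ and a unit vector $\xi\in T_x\mathcal M$, and let $\ell(y)=\xi\cdot y$. The derivative of the kernel in $x$, in the direction $\xi$, is

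$$\partial_\xi G_t(x,y)=\frac{\ell(y)-\ell(x)}{2t}\,G_t(x,y).$$

Differentiating (4) therefore gives

$$\boxed{\ \big(D(x)-t\kappa\big)\,\partial_\xi u(x)=\Gamma(u,\ell)(x).\ } \tag{5}$$

By the Cauchy-Schwarz inequality, $\Gamma(u,\ell)^2\le\Gamma(u,u)\,\Gamma(\ell,\ell)$.

Since $\nabla\ell(x)=\xi$, Proposition 4.2 gives $\Gamma(\ell,\ell)(x)=\rho+o(1)$. The error is uniform in $x$ and $\xi$, because $\Gamma$ is bilinear and $\ell$ is a combination of the $N$ coordinate functions with bounded coefficients. Squaring (5) and maximizing over $\xi$, we obtain

$$\rho\,|\nabla u|^2\le(1+o(1))\,\Gamma(u,u)\qquad\text{uniformly on }\mathcal M. \tag{6}$$

*Step 2: changing the measure.* We claim that

$$\langle u,v\rangle=\langle u,v\rangle_n+o(1),\qquad\int\Gamma(u,u)\,d\mu=\int\Gamma(u,u)\,d\mu_n+o(1). \tag{7}$$

We have $\|G_t(\cdot,y)\|_{C^1}\le Ct^{-k/2-1}$ for all $y\in\mathcal M$. Thus $\mathbf Kf$ is tame whenever $\int|f|\,d\mu_n$ is bounded. In particular $D$, $\mathbf Ku$ and $\mathbf K(u^2)$ are tame. By (3), $u$ is tame, and likewise $v$. Hence so are $uv$ and

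$$\Gamma(u,u)=\frac1{2t}\big(\mathbf K(u^2)-2u\,\mathbf Ku+Du^2\big).$$

Proposition 4.1 now gives (7).

Finally, $\int\Gamma(u,u)\,d\mu_n=\kappa$ by (2). Integrating (6) against $\mu$ and using (7), we get $\mathcal E(u)\le\kappa+o(1)$. $\square$

### 4.3 Proof of the Sampling Estimate (Proposition 4.1)

Let $r=n^{-1/(3k+3)}$. Using grids in finitely many charts, partition $\mathcal M$ into at most $Cr^{-k}$ Borel sets $A$ of geodesic diameter at most $r$.

Hoeffding's inequality [12] states that $\mathbb P\{|\mu_n(A)-\mu(A)|>s\}\le2e^{-2ns^2}$. Take $s=r^{k+1}=n^{-1/3}$. By a union bound and the Borel-Cantelli lemma, almost surely, for all large $n$, every cell satisfies $|\mu_n(A)-\mu(A)|\le r^{k+1}$.

Replacing $F$ on each cell by one of its values there changes it by at most $r\|\nabla F\|_\infty$. Therefore

$$\Big|\int F\,d(\mu_n-\mu)\Big|\le2r\|\nabla F\|_\infty+Cr^{-k}r^{k+1}\|F\|_\infty\le C'r\|F\|_{C^1}.\qquad\square$$

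### 4.4 Proof of the Moment Limits (Proposition 4.2)

As functions of $y$, the integrands defining $D(x)$ and $\Gamma(f,g)(x)$ are tame, uniformly in $x$. By Proposition 4.1 we may replace $\mu_n$ by $\mu$ in both integrals. Since $\mathcal M$ is compact and the claimed limits are continuous, it suffices to find the limit along any subsequence at points $p_n\to p$.

Choose a parametrization $\varphi:U\to\mathcal M$ of a neighborhood of $p$, where $U$ is a ball about $0$ in $\mathbb R^k$, $\varphi(0)=p$, and $Q=\varphi'(0)$ is an isometry onto $T_p\mathcal M$. Its volume density $J$ satisfies $J(0)=1$. Shrink $U$ so that $\varphi'$ stays within $1/2$ of $Q$ in operator norm. Then $J$ is bounded and

$$\tfrac12|a-b|\le|\varphi(a)-\varphi(b)|\qquad(a,b\in U).$$

For large $n$, the set $\mathcal M\setminus\varphi(U)$ stays a fixed positive distance from $p_n$. Its contribution to either integral is thus $O(t^{-k/2-1}e^{-c/t})$ for some $c>0$, which tends to zero.

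On $\varphi(U)$, write $p_n=\varphi(a_n)$ and $h=\sqrt{2t}$, and substitute $y=\varphi(a_n+hz)$. The integral for $\Gamma(f,g)(p_n)$ becomes

$$\frac{\rho}{(2\pi)^{k/2}}\int_{\{z:\,a_n+hz\in U\}}e^{-\frac{|y-p_n|^2}{2h^2}}\;\frac{f(y)-f(p_n)}h\;\frac{g(y)-g(p_n)}h\;J(a_n+hz)\,dz.$$

The integrand is bounded in absolute value by $C|z|^2e^{-|z|^2/8}$, and $(y-p_n)/h\to Qz$ for each $z$. By dominated convergence, the limit is

$$\frac{\rho}{(2\pi)^{k/2}}\int_{\mathbb R^k}e^{-|z|^2/2}\,\big(\nabla f(p)\cdot Qz\big)\big(\nabla g(p)\cdot Qz\big)\,dz=\rho\,\nabla f(p)\cdot\nabla g(p).$$

The same computation without the two difference quotients gives $D(p_n)\to\rho$. $\square$

## 5 Upper Bound for Empirical Eigenvalues

PROOF: [Theorem 3.2] The values of $\mathbf Lf$ on the sample depend only on the values of $f$ there. So $\mathbf L$ induces a matrix on $L^2(\mu_n)$, the graph Laplacian, which is symmetric and positive semidefinite by (2). For the moment, let $\lambda_{n,1}\le\lambda_{n,2}\le\dots$ denote the eigenvalues of this matrix.

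By (2) and Propositions 4.1 and 4.2,

$$\langle e_a,e_b\rangle_n\to\delta_{ab},\qquad\langle\mathbf Le_a,e_b\rangle_n\to\rho\int\nabla e_a\cdot\nabla e_b\,d\mu=\lambda_a\delta_{ab}.$$

For large $n$, the restrictions of $e_1,\dots,e_i$ thus span an $i$-dimensional space on which the Rayleigh quotient is at most $\lambda_i+o(1)$. The Courant-Fischer principle gives $\lambda_{n,i}\le\lambda_i+o(1)$.

It remains to pass from the matrix to the operator. Let $\kappa<\min D/t$. The quotient in (3) depends only on the values of $u$ on the sample. It extends each eigenvector of the matrix with eigenvalue $\kappa$ to exactly one eigenfunction of $\mathbf L$ with that eigenvalue, and every such eigenfunction arises in this way. Below $\min D/t$, the matrix and the operator therefore have the same eigenvalues and multiplicities.

Since $\min D/t\to\infty$, this range eventually contains $\lambda_{n,1},\dots,\lambda_{n,m}$. We take for $u_{n,i}$ the extensions of orthonormal eigenvectors. $\square$

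## 6 Main Theorem

PROOF: [Theorem 2.1] Fix $m$. By Theorems 3.1 and 3.2, for $i,j\le m$,

$$\langle u_{n,i},u_{n,j}\rangle\to\delta_{ij},\qquad\mathcal E(u_{n,i})\le\lambda_{n,i}+o(1)\le\lambda_i+o(1).$$

By (1), $\sum_{j\ge R}\langle u_{n,i},e_j\rangle^2\le C/\lambda_R$ for large $R$, uniformly in $n$. Each sequence $(u_{n,i})_n$ is therefore precompact in $L^2(\mu)$.

Given any subsequence, pass to a further one along which $u_{n,i}\to w_i$ in $L^2(\mu)$ and $\lambda_{n,i}\to\alpha_i$ for all $i\le m$. The $w_i$ are orthonormal, and Fatou's lemma applied to (1) gives

$$\sum_j\lambda_j\langle w_i,e_j\rangle^2\le\alpha_i\le\lambda_i. \tag{8}$$

We show by induction that $\alpha_i=\lambda_i$ and that $w_i$ lies in the eigenspace of $\lambda_i$. Suppose this holds for all smaller indices. Counting dimensions, the span of $w_1,\dots,w_{i-1}$ contains every eigenspace with eigenvalue below $\lambda_i$. So $w_i$ is orthogonal to those eigenspaces, and the left side of (8) is a weighted average of eigenvalues $\lambda_j\ge\lambda_i$. Equality must then hold throughout (8), with all the weight on $\lambda_j=\lambda_i$. This completes the induction.

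Put $e_{n,i}=\pm u_{n,i}/\|u_{n,i}\|$, and recall that $\|u_{n,i}\|\to1$. If $\lambda_i$ is simple, then $w_i=\pm e_i$, and the sign convention gives $e_{n,i}\to e_i$.

In general, take $m$ with $\lambda_m>\lambda_i$. The $u_{n,j}$ with $\lambda_j=\lambda_i$ converge to an orthonormal basis of the eigenspace of $\lambda_i$. The projections onto their spans therefore converge in norm to the projection onto that eigenspace.

The limits $\lambda_i$, $e_i$ and the limiting projection do not depend on the subsequence, so convergence holds along the full sequence. $\square$

**A Note on Rates:** The proof is now complete, and we add that the method does not depend on a very slow bandwidth. Belkin and Niyogi suggested that $t_n\to0$ and $nt_n^{k+2}\to\infty$ should suffice. Under this condition, the conclusions of Theorem 2.1 hold in probability. Only the uses of Proposition 4.1 need replacing.

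For bounded $F$, put

$$\eta(s,F)=\sup_{p\in\mathbb R^N}\Big|\int G_s(p,y)F(y)\,d(\mu_n-\mu)(y)\Big|.$$

Following Parzen [15], write $e^{-|p-y|^2/4s}$ as the average of $e^{\mathrm i\omega\cdot(p-y)}$ over a Gaussian vector $\omega$. Bounding the variance for each $\omega$ gives

$$\mathbb E\,\eta(s,F)\le(4\pi s)^{-k/2}n^{-1/2}\|F\|_\infty,$$

which is $o(t)$ for $s\in\{t/2,t,2t\}$.

Let $S$ consist of the constant $1$, the coordinate functions and the $e_j$. Every subsequence has a further one along which, almost surely, $\eta(s,fg)=o(t)$ for these three $s$ and all $f,g\in S$. It suffices to prove almost sure convergence along it.

Since $2t\,\Gamma(f,g)=\mathbf K(fg)-f\mathbf Kg-g\mathbf Kf+fgD$, we may again replace $\mu_n$ by $\mu$ in Section 4.4. This proves Proposition 4.2 for $f,g\in S$, the only case used. It also shows that $\int G_{2t}(y,z)\,d\mu_n(z)$ is bounded uniformly in $y\in\mathcal M$. The integrals of fixed functions in Section 5 converge by the strong law of large numbers.

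Only (7) remains. The parallelogram law gives $G_t(x,y)G_t(x,z)=G_{2t}(y,z)\,G_{t/2}(\frac{y+z}2,x)$. Hence, for any $f$ and $g$,

$$\Big|\int\mathbf Kf\,\mathbf Kg\,d(\mu_n-\mu)\Big|\le\eta(t/2,1)\iint G_{2t}(y,z)\,|f(y)g(z)|\,d\mu_n(y)\,d\mu_n(z).$$

This is $o(t)$ for $(f,g)=(u,u)$, $(u,v)$ and $(u^2,1)$, using $2|u(y)v(z)|\le u(y)^2+v(z)^2$. By (3), $\mathbf Ku=(\rho+o(1))u$ uniformly, and likewise for $v$. So $\|u\|$ and $\|v\|$ are bounded, and the first half of (7) follows. Next, the identity

$$2tD\,\Gamma(u,u)=\mathbf K1\cdot\mathbf K(u^2)-(\mathbf Ku)^2+t^2\kappa^2u^2$$

shows that $\int D\,\Gamma(u,u)\,d(\mu_n-\mu)\to0$. The second half of (7) follows because $D\to\rho$ uniformly, $\Gamma(u,u)\ge0$, and $\int\Gamma(u,u)\,d\mu_n=\kappa$ is bounded.

## 7 Conclusions

The convergence of Laplacian Eigenmaps follows from a crude law of large numbers, the zeroth and second moments of the Gaussian, and one differentiation of the eigenvalue equation. Even the pointwise convergence of $\hat{\mathbf L}_{t,n}f$ to $\rho\Delta_{\mathcal M}f$ is not needed.

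The argument has two limitations. As written, it gives no error bounds. It also relies on the Gaussian form of the weights: for another kernel, differentiation produces a different kernel on the right side of (5), and the sharp constant in (6) may be lost. It would be interesting to find an equally direct proof for general kernels.
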